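# Age-centric Caching with Uniform Item Size: Hardness and Tractable Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider finite-horizon scheduling of cache updates, where each cached item earns a nonnegative utility that is nonincreasing in its age of information (AoI). The main theorem of Ahani, Yuan, and Sun (arXiv:2005.00445) states that this problem is solvable in polynomial time if all items have the same size. We show that the theorem is false unless P = NP. First, a two-item example refutes the network flow lemma on which it rests. Second, a short reduction from vertex cover proves that the uniform-size problem is strongly NP-hard, even with one download per slot, room for all items in the cache, and utilities in {0, 1}. Next, we prove polynomial-time solvability for uniform size under either of two further assumptions: the cache capacity exceeds the backhaul capacity by at most a constant number of items, or every utility function is shared by enough items to fill the cache. Finally, we carry the hardness result over to cyclic schedules.

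**Index Terms**—age of information, caching, computational complexity, scheduling

## 1 Introduction

AoI measures how much time has passed since a piece of information was last refreshed [3]. It is a natural performance measure for a cache whose contents change at a remote server. The backhaul link can refresh only some items in each time slot, so a schedule must decide what to store and what to download.

Ahani, Yuan, and Sun [1] formalized this task as the AoI-driven cache optimization problem (ACOP). They observed that ACOP contains the knapsack problem. Their main theorem [1, Theorem 4] asserts that the case of uniform item size, denoted by ACOP$_\mathrm{u}$, is solvable in polynomial time by minimum-cost flow.

Our aim was a simpler proof of that theorem. We do not give one, because the theorem as stated holds only if P = NP. We prove this, and then prove two restricted versions of the theorem. The contributions are as follows.

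- We locate the error. The network of [1] can hold several copies of one item and collect utility from all of them. An instance with two items and two slots refutes [1, Lemma 3] unconditionally.

- We prove that ACOP$_\mathrm{u}$ is strongly NP-hard. This holds with one download per slot and a cache that fits all items, both for 0/1 utilities and for strictly decreasing ones. The proof uses only the NP-hardness of vertex cover and elementary number theory.

- For nonnegative, nonincreasing utilities, we solve ACOP$_\mathrm{u}$ in polynomial time in two cases. In the first, the cache capacity $C$ exceeds the backhaul capacity $L$ by at most a constant. In the second, every utility function is shared by at least $C$ items.

- We show that the same reduction gives strong NP-hardness for cyclic schedules, for which [1] also claims tractability.

## 2 Related Work

AoI-aware cache updating was studied by Yates et al. [4], and the model considered here is that of [1]. All statement numbers below refer to the arXiv version [1]. The abstract of the journal version [2] repeats the tractability claim for a model in which utility also depends on the time spent outside the cache. We have not examined the proof in that version. Yu et al. [5] prove NP-hardness for uniform size in a different model, which has several cells. We know of no earlier correction of the claim in [1].

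The closest line of research concerns tasks that must recur with exact periods. Mok et al. [6] showed that scheduling such tasks is NP-hard. Kawamura and Soejima [7, Theorem 20] gave a reduction from vertex cover in triangle-free graphs to the choice of disjoint residue classes with given moduli. Lemma 1 below is their reduction, and we include its proof for completeness. Bar-Noy et al. [8] studied periodic scheduling with service costs and age-dependent operating costs. Our filler item plays the role of their service cost. Rewards that favor exact periods have also been used to prove hardness of long-run planning in bandit models [9], [10].

In pinwheel scheduling, the periods are only upper bounds on the gaps. Kleinberg and Mishra [11] proved this problem NP-hard, and Kobayashi, Lin, and Swernofsky [12] proved strong NP-completeness at density one. Both works force exact periods by adding tasks until no slot is idle, which is the delicate part of their constructions. For ACOP$_\mathrm{u}$ a single additional item suffices. What we add to the earlier ideas is a counting argument that makes this work over a horizon of polynomial length.

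## 3 Preliminaries

### 3.1 System Model

There are $I$ items of unit size and $T$ time slots. The cache holds at most $C$ items, and at most $L$ items can be downloaded per slot. Capacity that cannot be used is irrelevant, so we assume $1\le L\le C\le I$.

A *schedule* specifies the set $\mathcal H_t$ of cached items and the set $\mathcal U_t$ of downloaded items for $t=1,\dots,T$. With $\mathcal H_0=\emptyset$, it must satisfy

$$
\mathcal U_t\subseteq \mathcal H_t\subseteq \mathcal H_{t-1}\cup\,\mathcal U_t,\qquad |\mathcal U_t|\le L,\qquad |\mathcal H_t|\le C .
$$

The age of $i\in\mathcal H_t$ is $t-s$, where $s\le t$ is the latest slot with $i\in\mathcal U_s$. A cached item $i$ of age $a$ earns $f_i(a)$ in that slot, and an item outside the cache earns nothing. ACOP$_\mathrm{u}$ asks for a schedule of maximum total utility.

The utilities are given as tables of rational numbers $f_i(0)\ge\dots\ge f_i(T-1)\ge0$. Hence, as in [1], a running time polynomial in $I$ and $T$ counts as polynomial. The decision version asks whether a given total utility can be reached.

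### 3.2 The Network Flow Solution

In the network of [1], flow through node $\alpha_{ita}$ means that item $i$ is cached with age $a$ in slot $t$, and it costs $-f_i(a)$. Flow units outside the cache pass through common nodes $n_t$, and downloads pass through common nodes $m_t$. A unit leaving $m_t$ may become any item, including one that another unit already represents.

To see the effect, take $I=C=T=2$ and $L=1$, with

$$
f_1(0)=4,\quad f_1(1)=3,\qquad f_2(0)=2,\quad f_2(1)=1 .
$$

The download sequences $(1,1)$, $(1,2)$, $(2,1)$, and $(2,2)$ earn at most $8$, $9$, $7$, and $4$, respectively. Skipping a download does not help, so the optimum is $9$. Now send one flow unit along each of the paths

$$
n_0\to m_0\to\alpha_{110}\to\alpha_{121}\to n_2,
\qquad
n_0\to n_1\to m_1\to\alpha_{120}\to n_2 .
$$

All arc bounds are met, and the cost is $-(4+3+4)=-11$, because item 1 is counted twice in slot 2. Thus no schedule attains the value of an optimal flow, contrary to [1, Lemma 3].

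## 4 Problem Complexity Analysis

We now show that the gap cannot be repaired unless P = NP.

Vertex cover is NP-hard [13], and it remains so in triangle-free graphs [14]. Indeed, replacing every edge by a path of three edges removes all triangles, and each replacement raises the minimum cover size by exactly one. So let $G=(\mathcal V,\mathcal E)$ be a triangle-free graph with $N$ vertices and $M\ge1$ edges, and let $1\le k\le N$.

Assign to the vertices $v$ distinct primes $p_v\ge N$, chosen among the first $2N$ primes. By Chebyshev's bound, $p_v=O(N\log N)$. Define

$$
d_e=k\,p_up_v\quad (e=uv\in\mathcal E),\qquad D=\max_{e} d_e,\qquad \rho=\sum_{e}\frac1{d_e}.
$$

**Lemma 1** (Kawamura and Soejima [7])**.** *$G$ has a vertex cover of size at most $k$ if and only if there are integers $r_e$ such that the classes $r_e+d_e\mathbb Z$, $e\in\mathcal E$, are pairwise disjoint.*

*Proof:* Given a cover $v_0,v_1,\dots$ of size at most $k$, assign each edge to one of its ends in the cover. Number the edges assigned to $v_j$ by $h=0,1,\dots$, and give edge number $h$ the residue $j+kh$. Note that $h<N\le p_{v_j}$. Classes of edges assigned to different vertices differ modulo $k$. Classes of edges assigned to the same vertex $v_j$ differ modulo $kp_{v_j}$, which divides both moduli. Hence the classes are disjoint.

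Conversely, suppose the classes are disjoint. If $e$ and $e'$ have no common end, then $\gcd(d_e,d_{e'})=k$, and the Chinese remainder theorem gives $r_e\not\equiv r_{e'}\pmod k$. Group the edges by $r_e \bmod k$. The edges of a group meet pairwise, and since $G$ has no triangle, they all contain one vertex. These at most $k$ vertices form a cover. ∎

The ACOP$_\mathrm{u}$ instance has one item for each edge $e$, and a *filler* item $0$ with $d_0=1$. We set

$$
L=1,\qquad C=I=M+1,\qquad T=2MD^4,\qquad
f_i(a)=\begin{cases}1,&a<d_i,\\ 0,&a\ge d_i.\end{cases}
$$

The *loss* of a schedule is $IT$ minus its utility. It equals the number of item–slot pairs that earn nothing.

The idea is that every download of an edge item takes one unit of utility from the filler. Refreshing $e$ early therefore wastes downloads, while refreshing it late lets it expire. The best gap is exactly $d_e$.

**Lemma 2.** *If $G$ has a vertex cover of size at most $k$, then some schedule has loss at most $\rho T+MD$.*

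*Proof:* Take the classes of Lemma 1. Download $e$ in the slots of its class, download the filler in all other slots, and never evict an item. Item $e$ earns nothing only before its first download, that is, in at most $d_e-1$ slots. It is downloaded at most $T/d_e+1$ times, and the filler earns nothing only in slots where an edge item is downloaded. The loss is thus at most $\sum_e(T/d_e+d_e)\le\rho T+MD$. ∎

**Lemma 3.** *If some schedule has loss less than $\rho T+2MD$, then $G$ has a vertex cover of size at most $k$.*

*Proof:* Let $x_e(t)=1$ if $e$ is downloaded in slot $t$, and let $x_e(t)=0$ otherwise, including for $t\le0$. Let

$$
w_e(t)=\sum_{a=0}^{d_e-1}x_e(t-a)
$$

count the downloads of $e$ in the $d_e$ slots ending at $t$. Item $e$ earns nothing when $w_e(t)=0$. Since $L=1$, the filler earns nothing in at least $\sum_e\sum_t x_e(t)$ slots. Moreover, $\sum_t x_e(t)\ge\sum_t w_e(t)/d_e$, because a download is counted by at most $d_e$ of the numbers $w_e(t)$. Therefore

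$$
\text{loss}\ \ge\ \sum_{t=1}^{T}\sum_{e\in\mathcal E}\left(\frac{w_e(t)}{d_e}+\mathbf 1[w_e(t)=0]\right). \tag{1}
$$

A summand of (1) equals $1/d_e$ if $w_e(t)=1$. Otherwise it is at least $2/d_e$, as $d_e\ge2$.

Call slot $t$ *regular* if $w_e(t)=1$ for all $e$. If $R$ slots are not regular, then (1) gives a loss of at least $\rho T+R/D$, so $R<2MD^2$. The horizon splits into $2MD^2$ blocks of $D^2$ consecutive slots. Hence some block $\mathcal B$ contains only regular slots.

Let $s$ be the first slot of $\mathcal B$, and let $r_e$ be the unique slot in $(s-d_e,s]$ in which $e$ is downloaded. For $t\in\mathcal B$ with $t>s$,

$$
x_e(t)-x_e(t-d_e)=w_e(t)-w_e(t-1)=0 .
$$

By induction, $e$ is downloaded in every slot of $\mathcal B\cap(r_e+d_e\mathbb Z)$.

Suppose the classes of two distinct edges $e$ and $e'$ intersect. Their common elements recur with period $\operatorname{lcm}(d_e,d_{e'})\le D^2$, so one of them lies in $\mathcal B$. That slot has two downloads, contradicting $L=1$. The classes are thus pairwise disjoint, and Lemma 1 gives the cover. ∎

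**Theorem 4.** *The decision version of ACOP$_\mathrm{u}$ is strongly NP-complete, even if $L=1$, $C=I$, and all utilities are in $\{0,1\}$.*

*Proof:* A schedule is a certificate of polynomial size, so the problem is in NP. Since $D=O(N^3\log^2N)$, the horizon and the utility tables above have size polynomial in $N$. Utilities are integers, so by Lemmas 2 and 3, total utility $\Theta=\lceil IT-\rho T-MD\rceil$ can be reached if and only if $G$ has a vertex cover of size at most $k$. All numbers in the instance are polynomially bounded. ∎

**Corollary 5.** *Unless P = NP, ACOP$_\mathrm{u}$ has no polynomial-time algorithm. It remains strongly NP-hard if $L=1$, $C=I$, and the utilities are positive, strictly decreasing integers.*

*Proof:* The first statement is immediate. For the second, let $Q=IT^2+1$ and replace $f_i(a)$ by $Qf_i(a)+T-a$. A schedule of old utility $U$ has new utility in $[QU,\,QU+Q-1]$. It therefore reaches $Q\Theta$ if and only if $U\ge\Theta$. ∎

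**Remark 1.** The least common multiple of all the $d_e$ may be exponential in $N$. A polynomial horizon suffices because a collision involves only two items, and so shows up within $D^2$ slots. □

## 5 Tractable Cases

The following two results are restricted forms of [1, Theorem 4]. Both use the assumption of Section 3.1 that utilities are nonnegative and nonincreasing.

### 5.1 Bounded Difference Between the Capacities

Let $K=C-L$. When the backhaul is fully used, at most $K$ cached items have positive age, and only these need to be tracked.

**Theorem 6.** *ACOP$_\mathrm{u}$ can be solved with $(IT)^{2K+O(1)}$ arithmetic operations. In particular, it is solvable in polynomial time if $C-L$ is bounded by a constant.*

*Proof:* Take an optimal schedule with as many downloads as possible. We claim that $|\mathcal U_t|=L$ for all $t$. Suppose $|\mathcal U_t|<L$. If $\mathcal H_t\ne\mathcal U_t$, we can download one more cached item, and no age increases. Otherwise $|\mathcal H_t|<C\le I$, and we can add a new item to both $\mathcal U_t$ and $\mathcal H_t$ without changing any later age. In both cases the utility does not drop, which contradicts the choice of schedule. Hence at most $K$ items have positive age in each slot.

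A *state* is a set of at most $K$ pairs $(i,a)$ with distinct items $i$ and ages $1\le a<T$. There are at most $(IT)^K$ states. Form a graph with layers $1,\dots,T+1$. The first and last layers contain only the empty state, and the other layers contain all states.

Join a state $\mathcal S$ to a state $\mathcal S'$ of the next layer if there is a set $\mathcal U$ of $L$ items, none occurring in $\mathcal S$, such that every $(i,a)\in\mathcal S'$ satisfies

$$
(a=1\ \text{ and }\ i\in\mathcal U)\qquad\text{or}\qquad (i,a-1)\in\mathcal S .
$$

The weight of this arc is the maximum of $\sum_{(i,a)\in\mathcal S}f_i(a)+\sum_{i\in\mathcal U}f_i(0)$ over such sets $\mathcal U$. The set must contain all $i$ with $(i,1)\in\mathcal S'$, and its remaining places are best filled in decreasing order of $f_i(0)$. Thus arcs and weights are found by sorting.

A path through all layers gives a schedule: in slot $t$, download the best $\mathcal U$ for the $t$-th arc and keep the items of the $t$-th state. This schedule caches at most $L+K=C$ items, its ages are those recorded in the states, and its utility is the weight of the path. Conversely, the optimal schedule above defines a path whose weight is at least its utility. A longest path in this acyclic graph therefore solves the problem. ∎

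**Remark 2.** Theorem 6 covers uniform-size instances with bounded $C$ or bounded $I$. It also restores [1, Corollary 5] on two items of arbitrary sizes. After discarding any item that exceeds a capacity on its own, both capacities can be expressed as numbers of items. □

### 5.2 Shared Utility Functions

The flow approach of [1] becomes valid if duplicate copies can be replaced by distinct, equivalent items. The network below is of the standard type for selecting intervals [15].

**Theorem 7.** *ACOP$_\mathrm{u}$ is solvable in polynomial time if each utility function in the instance is shared by at least $C$ items. This includes the case of one common utility function.*

*Proof:* Let $F(\ell)=\max_i\sum_{a<\ell}f_i(a)$. By assumption, at least $C$ items attain this maximum for each $\ell$. Call a multiset of intervals of slots *admissible* if each slot is the start of at most $L$ intervals and lies in at most $C$ intervals. An interval of length $\ell$ has profit $F(\ell)$.

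A schedule gives an admissible multiset. Each download starts an interval, which lasts until the item is evicted, the item is downloaded again, or the horizon ends. The total profit is at least the utility of the schedule.

Conversely, scan an admissible multiset in order of starting slot. When an interval of length $\ell$ is reached, at most $C-1$ previously scanned intervals overlap it, since they all contain its first slot. We can therefore give it an item that attains $F(\ell)$ and is used by none of them. Download this item at the start of the interval and keep it to the end. The result is a schedule whose utility equals the total profit.

It remains to maximize the profit. Send $C$ flow units from $n_0$ to $n_T$ in the acyclic network with the following arcs:

- $(n_{t-1},n_t)$ for $1\le t\le T$, with capacity $C$ and cost $0$;
- $(n_s,m_s)$ for $0\le s<T$, with capacity $L$ and cost $0$;
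- $(m_s,n_t)$ for $0\le s<t\le T$, with capacity $L$ and cost $-F(t-s)$.

A unit on $(m_s,n_t)$ represents the interval $\{s+1,\dots,t\}$. By flow conservation, arc $(n_s,m_s)$ carries the number of intervals starting in slot $s+1$, and arc $(n_{t-1},n_t)$ carries $C$ minus the number of intervals containing slot $t$. Integer flows thus correspond exactly to admissible multisets. With integer capacities, an integer minimum-cost flow can be computed in polynomial time [16]. ∎

## 6 Extension to Cyclic Schedule

In the cyclic version, the sets $\mathcal H_t$ and $\mathcal U_t$ are defined for all integers $t$ and have period $T$. Every cached item is downloaded at least once per period, and utility is summed over one period.

**Theorem 8.** *Cyclic ACOP$_\mathrm{u}$ is strongly NP-hard, even if $L=1$, $C=I$, and all utilities are in $\{0,1\}$.*

*Proof:* We use the instance of Section 4. For Lemma 2, repeat the same downloads every $T$ slots and keep every downloaded item in the cache permanently. No item earns less than before in any of the slots $1,\dots,T$, so the bound on the loss still holds.

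For Lemma 3, extend $x_e(t)$ periodically instead of by zeros. Then $\sum_{t=1}^Tw_e(t)=d_e\sum_{t=1}^Tx_e(t)$, so (1) holds, and the rest of the proof is unchanged. The threshold $\Theta$ of Theorem 4 again decides the vertex cover instance. ∎

## 7 Conclusions

Uniform item size does not make age-centric caching tractable unless P = NP. Items with different lifetimes that compete for one download per slot already make the problem strongly NP-hard, for both acyclic and cyclic schedules. For acyclic schedules with uniform size, polynomial-time solvability does hold when $C-L$ is bounded, or when every utility function is shared by at least $C$ items. We leave open whether the exponent in Theorem 6 can be made independent of $C-L$, at the price of a factor depending only on $C-L$.
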